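# A short proof that the permanent of a non-negative matrix can be approximated in randomized polynomial time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Jerrum, Sinclair and Vigoda that the permanent of a non-negative matrix has a fully-polynomial randomized approximation scheme. The algorithm repeatedly halves or doubles one row or column, and samples only from ordinary monomer–dimer distributions with polynomially bounded weights.

## 1. PROBLEM DESCRIPTION AND HISTORY

Let $A=(a(i,j))$ be an $n\times n$ matrix with non-negative entries. Its permanent,

$$\operatorname{per}(A)=\sum_{\sigma\in S_n}\prod_{i=1}^n a(i,\sigma(i)),$$

is the total weight of the perfect matchings in the bipartite graph that joins row $i$ to column $j$ by an edge of weight $a(i,j)$. Exact evaluation is #P-hard [20], so one asks for a *fully-polynomial randomized approximation scheme* (fpras).

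Following a proposal of Broder [2], Jerrum and Sinclair [10] attacked the problem with Markov chains. They showed how to sample from the *monomer–dimer distribution*, in which matchings of all sizes appear in proportion to their weights, provided that the edge weights are polynomially bounded. This left the permanent open, since perfect matchings may be exponentially rare in that distribution.

Jerrum, Sinclair and Vigoda [11] settled the question twelve years later. They attach a weight to each pair of uncovered vertices, or "holes". They prove that a chain on perfect and near-perfect matchings mixes rapidly when these weights are close to certain ideal values, and they track the ideal values by annealing from the complete graph. Later algorithms [1, 5, 3] are much faster, but retain hole weights and annealing. The theorem has also been extended to general graphs [16], with a simplified proof by Liu and Meng [15], and to common bases of two matroids [17, 4].

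In this paper we obtain the theorem from the monomer–dimer distribution alone. Multiplying a row or column by a constant changes the permanent in a known way, so we may apply the following rule.

> If some vertex is very rarely a hole, halve its row or column. Otherwise, if some vertex is too often a hole, double its row or column. Otherwise stop.

A single path-switching inequality shows that the entries stay polynomially bounded, so sampling remains possible. A potential function shows that the rule stops after polynomially many steps. By then a random matching is almost always perfect, and the hole probabilities observed along the way determine the permanent through a telescoping product. There are no hole weights to maintain or to carry through the mixing analysis, no weights on non-edges, and no separate reduction from counting to sampling. The mixing result we need is the classical one of [10], and we prove it in full.

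The closest earlier work concerns deterministic approximation. Gamarnik and Katz [7] compared the permanent with the monomer–dimer partition function on expanders. Dong and Jain [6] and Kudria, Luo and Majid [13] treat arbitrary non-negative matrices by first reweighting them through convex optimization, and reach approximation factors $(1+\varepsilon)^n$ and $e^{o(n)}$ respectively. In particular, [13] shows that weights summing to at most $\Lambda$ at each vertex suffice for a factor $\exp(O(n/\sqrt\Lambda))$. The existence of good, polynomially bounded weights is therefore already contained in that paper. So is our Lemma 4, a consequence of a correlation inequality of Heilmann and Lieb [8].

Several other ideas are borrowed. Iterative scaling of rows and columns is familiar from Sinkhorn [19], and was applied to permanents by Linial, Samorodnitsky and Wigderson [14]. Chen, Guo, Vigoda and Yang [3] rescale by learned hole weights to make perfect matchings likely in a larger state space. Adjusting a chain by means of its own samples is an idea of [11], and telescoping products are standard [12]. Our contribution is the halve-or-double rule and its analysis, in which one loop finds the weights, keeps them bounded and computes the answer.

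The result we prove is that of [11], including its strongly polynomial form.

**Theorem 1.** *There is a randomized algorithm that, given any $n\times n$ matrix $A$ with non-negative entries and any $\varepsilon\in(0,1]$, outputs a number $Y$ with*

$$\Pr\big[(1-\varepsilon)\operatorname{per}(A)\le Y\le(1+\varepsilon)\operatorname{per}(A)\big]\ge \tfrac34 .$$

*The number of arithmetic operations and comparisons is polynomial in $n$ and $\varepsilon^{-1}$. For rational input, the number of bit operations is polynomial in the input length and $\varepsilon^{-1}$.*

Section 2 fixes notation and recalls a basic fact about Markov chains. Section 3 presents and analyzes the algorithm, and section 4 supplies its sampling subroutine. Section 5 removes a normalization assumed in section 3, and section 6 records two by-products. Parameters are chosen for ease of checking, and the resulting exponents are larger than those in [11].

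## 2. RANDOM MATCHINGS AND MARKOV CHAINS

### 2.1 Random matchings

Let $B=(b(u,v))$ be a non-negative $n\times n$ matrix with row set $V_1$ and column set $V_2$. Its positive entries form the edge set $E$ of a bipartite graph on $V=V_1\cup V_2$. By *line $v$* we mean the row or column indexed by $v\in V$.

Let $\Omega$ be the set of all matchings in this graph, including the empty one, and put

$$b(M)=\prod_{e\in M}b(e),\qquad Z(B)=\sum_{M\in\Omega}b(M),\qquad \pi(M)=\frac{b(M)}{Z(B)} .$$

If all entries are at most $L$, then

$$1\le Z(B)\le\prod_{e\in E}(1+b(e))\le \exp(n^2L). \tag{1}$$

A *hole* of $M$ is a vertex that $M$ does not cover. We write $p_v$ for the probability under $\pi$ that $v$ is a hole.

The symmetric difference $M\oplus N$ of two matchings is a vertex-disjoint union of alternating paths and cycles. Exchanging the edges of $M$ and $N$ on one of these components gives two matchings with the same symmetric difference and the same product of weights.

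### 2.2 Markov chains

Let $P$ be a transition matrix on a finite set, and let $\pi$ be a positive probability distribution on that set. Suppose that $P$ is *reversible*, meaning that $Q(x,y)=\pi(x)P(x,y)$ is symmetric, and *lazy*, meaning that $P(x,x)\ge1/2$ for all $x$. The following estimate is standard.

**Lemma 2.** *Suppose that $\Gamma\ge1$ and that every real function $f$ satisfies*

$$\sum_{x,y}\pi(x)\pi(y)\big(f(x)-f(y)\big)^2\le\Gamma\sum_{x,y}Q(x,y)\big(f(x)-f(y)\big)^2. \tag{2}$$

*Then $|P^t(x,S)-\pi(S)|\le\pi(x)^{-1/2}e^{-t/\Gamma}$ for every state $x$, set of states $S$ and integer $t\ge0$.*

*Proof.* By reversibility and laziness, $P$ is self-adjoint and positive semidefinite on $L^2(\pi)$. For $f$ of mean zero, (2) reads $\|f\|^2\le\Gamma\langle f,f-Pf\rangle$. The eigenvalues of $P$ on such functions therefore lie in $[0,1-1/\Gamma]$. Taking $f=\mathbf 1_S-\pi(S)$ gives $\pi(x)^{1/2}|P^tf(x)|\le\|P^tf\|\le e^{-t/\Gamma}$. ∎

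## 3. THE SCALING ALGORITHM

In this section we assume that $A$ is *normalized*: its entries lie in $[0,1]$ and $\operatorname{per}(A)\ge1$. This already covers every 0,1 matrix with non-zero permanent.

Randomness enters only through the following consequence of [10], which is proved in the next section.

**Theorem 3.** *There is a randomized procedure that, given a non-negative $n\times n$ matrix $B$ and parameters $L\ge1$ and $\eta\in(0,1)$, returns numbers $q_v\in[0,1]$, $v\in V$, after a number of operations polynomial in $n$, $L$ and $\eta^{-1}$. If all entries of $B$ are at most $L$, then with probability at least $1-\eta$ we have $|q_v-p_v|\le\eta$ for all $v$.*

To use this procedure we must keep the entries small. The next lemma says that they are small whenever no hole probability is tiny.

**Lemma 4.** *For every non-negative matrix $B$ and all $u\in V_1$ and $v\in V_2$, we have $b(u,v)\,p_u\,p_v\le1$.*

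*Proof.* We may assume $b(u,v)>0$. Let $M$ be a matching with a hole at $u$, and $N$ a matching with a hole at $v$. The component of $u$ in $M\oplus N$ is a path $W$ starting at $u$, possibly with no edges. Followed from $u$, this path enters $V_2$ only along edges of $N$, so it never visits $v$. Hence both $u$ and $v$ are holes of $N\oplus W$, and

$$(M,N)\longmapsto\big(M\oplus W,\ (N\oplus W)\cup\{(u,v)\}\big)$$

takes values in $\Omega\times\Omega$.

This map multiplies the product of the two weights by $b(u,v)$. It is also injective: once $(u,v)$ is deleted from the second matching, the symmetric difference is again $M\oplus N$, which determines $W$ and lets us undo the exchange. Summing over $(M,N)$ gives $b(u,v)\cdot p_uZ(B)\cdot p_vZ(B)\le Z(B)^2$. ∎

Our aim is to bring the ratio

$$R(B)=Z(B)/\operatorname{per}(B)\ \ge 1$$

close to 1. Its reciprocal is the probability that a random matching is perfect. Multiplying line $v$ by $c$ multiplies $\operatorname{per}(B)$ by $c$ and $Z(B)$ by $p_v+c(1-p_v)$. Thus

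$$\begin{aligned}
&\text{halving line } v \text{ multiplies } Z \text{ by } (1+p_v)/2 \text{ and } R \text{ by } 1+p_v;\\
&\text{doubling line } v \text{ multiplies } Z \text{ by } 2-p_v \text{ and } R \text{ by } 1-p_v/2.
\end{aligned}\tag{3}$$

The algorithm appears in figure 1. Each round rescales at most one line, chosen arbitrarily among those that qualify. The variable $Y$ records the estimated changes in $R$.

```
δ ← 1/⌈100n/ε⌉;   B ← δ²·A;   Y ← δ^(−2n)
repeat for at most δ^(−3) rounds:
    obtain estimates q_v for B from Theorem 3, with L = 2/δ² and η = δ⁴
    if some v has q_v < 2δ:
        halve line v of B;    Y ← (1 + q_v)·Y
    else if some v has q_v > 15δ:
        double line v of B;   Y ← (1 − q_v/2)·Y
    else:
        output Y and halt
output 0
```

**Figure 1: The algorithm for a normalized matrix.**

Call a round *accurate* if its estimates satisfy $|q_v-p_v|\le\delta^4$ for all $v$. Note that $\delta\le n\delta\le\varepsilon/100$.

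**Lemma 5.** *Let $A$ be normalized.*

*(i) If all rounds so far have been accurate, then every entry of $B$ is at most $2\delta^{-2}$.*

*(ii) If all rounds are accurate, then the algorithm reaches the instruction "output $Y$".*

*(iii) In that case $(1-\varepsilon)\operatorname{per}(A)\le Y\le(1+\varepsilon)\operatorname{per}(A)$.*

*Proof.* (i) The bound holds initially and is preserved by halving. A doubling occurs only when every $q_v$ is at least $2\delta$, and hence every $p_v$ is at least $\delta$. By Lemma 4, all entries are at most $\delta^{-2}$ just before the doubling, and so at most $2\delta^{-2}$ just after it.

(ii) Consider the potential

$$\Psi(B)=\ln R(B)+8\delta\ln Z(B),$$

which is non-negative because $R\ge1$ and $Z\ge1$. We read off its changes from (3).

- When line $v$ is halved we have $p_v\le3\delta$, so $(1+p_v)/2\le e^{-1/2}$. The change in $\Psi$ is at most $3\delta-4\delta=-\delta$.
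- When line $v$ is doubled we have $p_v\ge14\delta$. The change in $\Psi$ is at most $-7\delta+8\delta\ln2\le-\delta$.

The initial matrix $B_0=\delta^2A$ has $\operatorname{per}(B_0)\ge\delta^{2n}$, and (1) gives

$$0\le\ln Z(B_0)\le n^2\delta^2\le\varepsilon/100. \tag{4}$$

Hence $\Psi(B_0)\le1+2n\ln\delta^{-1}<\delta^{-2}$. So fewer than $\delta^{-3}$ rounds can rescale a line.

(iii) Let $B_*$ be the final matrix. Each factor applied to $Y$ is between $1-\delta^4$ and $1+\delta^4$ times the corresponding factor for $R$ in (3). There are fewer than $\delta^{-3}$ such factors. Therefore, for some $\theta\in[1-\delta,e^{\delta}]$,

$$Y=\theta\,\delta^{-2n}\,\frac{R(B_*)}{R(B_0)}=\operatorname{per}(A)\cdot\frac{\theta\,R(B_*)}{Z(B_0)} .$$

Every hole probability of $B_*$ is at most $16\delta$. A union bound over the rows gives

$$1\ge 1/R(B_*)\ge1-16n\delta\ge1-0.16\,\varepsilon. \tag{5}$$

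Combining these facts with (4),

$$1-\varepsilon\le(1-0.01\varepsilon)^2\le\frac{Y}{\operatorname{per}(A)}\le\frac{1}{(1-0.01\varepsilon)(1-0.16\varepsilon)}\le1+\varepsilon .\qquad ∎$$

*Proof of Theorem 1 for normalized matrices.* Condition on any history in which all rounds so far have been accurate. By Lemma 5(i) and Theorem 3, the next round is inaccurate with probability at most $\delta^4$. Thus all rounds are accurate with probability at least $1-\delta^{-3}\delta^4\ge0.99$, and Lemma 5(iii) then applies. On every run there are at most $\delta^{-3}$ rounds, each using a number of operations polynomial in $n$ and $\delta^{-1}$. Bit complexity is treated in section 5. ∎

## 4. ANALYSIS OF THE MARKOV CHAIN

We now prove Theorem 3. The method is the canonical path argument of Jerrum and Sinclair [10]. We let a move change any three edges, which saves us from distinguishing types of transition. Throughout, the entries of $B$ are at most $L$, where $L\ge1$.

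From a matching $M$, the chain picks a uniformly random set $T\subseteq E$ with $|T|\le3$. If $M'=M\oplus T$ is a matching, it moves there with probability $\frac12\min\{1,b(M')/b(M)\}$. In all other cases it stays at $M$. The chain is lazy and reversible with respect to $\pi$. There are at most $n^6+1\le 2n^6$ choices of $T$, so

$$Q(M,M')\ge\frac{\min\{\pi(M),\pi(M')\}}{4n^6}\qquad\text{whenever }M,M'\in\Omega\text{ and }|M\oplus M'|\le3. \tag{6}$$

**Lemma 6.** *To each pair $I,F\in\Omega$ one can assign matchings $I=M_0,M_1,\dots,M_{2n}=F$, with $|M_{t-1}\oplus M_t|\le3$, so that the following holds. If $I$ and $F$ are drawn independently from $\pi$, then for all $t$ and all $M\in\Omega$,*

$$\Pr[M_t=M]\le5n^4L^2\,\pi(M).$$

*Proof.* Let $H=I\oplus F$. List its edges as $e_1,\dots,e_r$, where $r\le2n$, by a fixed rule that depends only on $H$: take the components one at a time, following each path from end to end and going once around each cycle. Let $H_t$ consist of the first $\min\{t,r\}$ edges. Let $D_t$ be the set of edges of $H_t$ that share a vertex with an edge of $H\setminus H_t$. Define

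$$M_t=(I\oplus H_t)\setminus D_t,\qquad N_t=(F\oplus H_t)\setminus D_t .$$

Then $M_0=I$, and $M_t=F$ for $t\ge r$.

*Both sets are matchings.* Suppose that two edges of $I\cup F$ share a vertex. Then one lies in $I\setminus F$ and the other in $F\setminus I$. If $H_t$ contains both or neither, then each of $I\oplus H_t$ and $F\oplus H_t$ contains just one of them. If $H_t$ contains exactly one, that edge lies in $D_t$ and is deleted.

*The steps are small.* For $1\le t\le r$, let $e^*$ be the first listed edge in the component of $e_t$. Then $D_t\subseteq\{e^*,e_t\}$. Also $D_{t-1}$ is empty if $e_t=e^*$, and is contained in $\{e^*,e_{t-1}\}$ otherwise. So $|D_t|\le2$, and $M_{t-1}\oplus M_t\subseteq\{e_t\}\cup D_{t-1}\cup D_t$ has at most three edges.

*No matching is overused.* Each edge of $I\cap F$ lies in both $M_t$ and $N_t$. Each edge of $H$ lies in exactly one of $M_t$, $N_t$ and $D_t$. Hence

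$$\pi(I)\pi(F)=\pi(M_t)\pi(N_t)\prod_{e\in D_t}b(e)\le L^2\pi(M_t)\pi(N_t). \tag{7}$$

Fix $t$, and label each edge of $D_t$ according to whether it belongs to $I$ or to $F$. There are at most $(2n^2)^2+1\le5n^4$ possibilities for this labelled set. Together with $M_t$ and $N_t$, it determines $(I,F)$. Indeed, we first recover $H=(M_t\oplus N_t)\cup D_t$, and hence $H_t$. We then obtain $I$ from $I\oplus H_t=M_t\cup(D_t\cap F)$, and finally $F=I\oplus H$.

Summing (7) over the pairs $(I,F)$ with $M_t=M$ therefore gives

$$\Pr[M_t=M]\le5n^4L^2\,\pi(M)\sum_{N\in\Omega}\pi(N)=5n^4L^2\,\pi(M).\qquad ∎$$

**Corollary 7.** *The chain satisfies (2) with $\Gamma=80n^{12}L^2$.*

*Proof.* Lemma 6, applied at times $t-1$ and $t$, combines with (6) to give

$$\Pr[M_{t-1}=M,\ M_t=M']\le20n^{10}L^2\,Q(M,M')$$

for all $M,M'\in\Omega$. (The left side is zero unless $|M\oplus M'|\le3$.) By the Cauchy–Schwarz inequality,

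$$\begin{aligned}
\mathbb E\big(f(I)-f(F)\big)^2&\le2n\sum_{t=1}^{2n}\mathbb E\big(f(M_{t-1})-f(M_t)\big)^2\\
&\le80n^{12}L^2\sum_{M,M'}Q(M,M')\big(f(M)-f(M')\big)^2 .\qquad ∎
\end{aligned}$$

*Proof of Theorem 3.* Run the chain from the empty matching for $\lceil\Gamma(n^2L+\ln(2/\eta))\rceil$ steps. By (1) we have $\pi(\emptyset)^{-1}=Z(B)\le\exp(n^2L)$. Lemma 2 then shows that the final state has a hole at $v$ with probability within $\eta/2$ of $p_v$.

Perform $s=\lceil2\eta^{-2}\ln(4n/\eta)\rceil$ independent runs, and let $q_v$ be the fraction that end with a hole at $v$. By Hoeffding's inequality [9], $q_v$ differs from its mean by more than $\eta/2$ with probability at most $2\exp(-s\eta^2/2)\le\eta/(2n)$. A union bound over the $2n$ vertices gives the claimed accuracy. The total number of steps is polynomial in $n$, $L$ and $\eta^{-1}$, and does not depend on $B$. ∎

## 5. ARBITRARY NON-NEGATIVE ENTRIES

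A standard preprocessing step (compare [14]) reduces any non-negative matrix $A$ to a normalized one. If the graph of $A$ has no perfect matching, output 0. Otherwise find a perfect matching with the largest product of weights. Both tasks are solved by the textbook algorithm for the assignment problem, which makes at most $n$ augmentations, each along a path found by the Bellman–Ford method [18, Chapter 17]. We run it with products and quotients in place of sums and differences.

Permute the columns so that this matching is the diagonal, and set $c(i,j)=a(i,j)/a(i,i)$. Regard $c(i,j)$ as the weight of an arc from $i$ to $j$. Since the diagonal is optimal, the product of the weights around any directed cycle is at most 1.

Let $y_i\ge1$ be the largest product along a walk starting at $i$, the empty walk included. Removing a cycle from a walk cannot decrease its product, so this maximum is attained on a path, and the Bellman–Ford method computes it. Prefixing an arc to a walk shows that $c(i,j)y_j\le y_i$. Consequently the matrix $A'$ with entries

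$$a'(i,j)=c(i,j)\,y_j/y_i$$

has entries in $[0,1]$ and ones on the diagonal, and so is normalized. Moreover,

$$\operatorname{per}(A)=\operatorname{per}(A')\prod_i a(i,i).$$

We apply the algorithm of figure 1 to $A'$ and multiply the output by $\prod_i a(i,i)$. The preprocessing uses a number of operations polynomial in $n$ alone.

For rational input, all numbers have polynomial length. Those in the preprocessing are quotients of products of polynomially many input entries. Each entry of $B$ has the form $2^k\delta^2a'(i,j)$ with $|k|\le\delta^{-3}$. The number $Y$ is $\delta^{-2n}$ times a product of at most $\delta^{-3}$ fractions in $[1/2,2]$ with denominator $2s$.

Finally, fair random bits suffice. The algorithm makes polynomially many random choices, each with polynomially many outcomes. Make each choice by comparing a uniform $\ell$-bit binary fraction with the cumulative probabilities of the outcomes. For a suitable $\ell=O(\log(2n/\varepsilon))$, this changes the distribution of the whole run by at most $1/8$ in total variation. The success probability is still at least $0.99-1/8>3/4$. This completes the proof of Theorem 1. ∎

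## 6. OTHER CONSEQUENCES

The final matrix $B_*$ can also be used for sampling. Suppose that all rounds were accurate. By (5), a matching drawn from the monomer–dimer distribution of $B_*$ is perfect with probability at least $0.84$. Rescaling lines multiplies the weights of all perfect matchings by the same factor. So the chain of section 4, with imperfect outcomes rejected, samples perfect matchings approximately in proportion to their weights in $A$.

Since the algorithm is deterministic apart from its calls to Theorem 3, Lemma 5 and section 5 also yield a conditional derandomization.

**Corollary 8.** *Suppose that the hole probabilities of any rational matrix with entries in $[0,L]$ can be computed deterministically, within additive error $\eta$, in time polynomial in the input length, $L$ and $\eta^{-1}$. Then the permanent of a non-negative rational matrix has a deterministic fully-polynomial approximation scheme.*

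The proof does not extend as it stands to non-bipartite graphs, because Lemma 4 fails for them. In a triangle with equal edge weights, every vertex is a hole with probability greater than $1/3$, however large the weights are.
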